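# Symbolic Optimal Control on the Infinite Horizon: Two-Sided Convergence for Generic Smooth, Locally Invertible Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symbolic controller synthesis for undiscounted problems in which the plant may have to run forever. The plants are unperturbed, discrete-time, of class $C^r$ with $1\le r\le\infty$, and locally invertible in the state. The state and input sets are compact and convex, their dimensions are arbitrary, and one scalar input suffices. The cost is determined by the exit state or by the tail of the solution, admits static optimal strategies in finite games, and satisfies a regularity condition. Reach-avoid, safety, Büchi, Rabin and constrained average cost problems with regular sets are examples. For each such cost and a residual set of plants in the $C^r$ topology, we prove that the upper and lower bounds obtained from finite abstractions converge to the two semi-continuous envelopes of the value function, and that these envelopes agree almost everywhere. For qualitative problems, refining the abstraction therefore ends with a controller, or with a proof that none exists, for every initial state outside a closed null set. No robustness margin, stability, monotonicity or hyperbolicity is assumed. The main tool is a connecting lemma for controlled pseudo-orbits whose perturbations are small in $C^\infty$.

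## I. Introduction

This paper asks whether symbolic synthesis [2], [3] determines the achievable performance of a plant that has to be controlled forever. We consider systems

$$x(t+1)=f(x(t),u(t)),\tag{1}$$

where $x(t)\in X\subseteq\mathbb R^n$ and $u(t)\in U\subseteq\mathbb R^m$. Typical tasks are to stay in a safe set, to return to a target infinitely often, or to minimize an average cost under hard constraints.

For problems that must be stopped in finite time, Reissig and Rungger [1] proved that the upper bounds computed from finite abstractions converge to the value function, with no need for a robustness margin. Their proof rests on the fact that this value function is a limit of finite-horizon values. Two questions remain.

1. Does convergence persist if the task never ends?
2. Do lower bounds converge as well, so that one can tell when to stop refining, and can recognize that a problem has no solution?

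For individual plants the answer can be negative even in dimension one; see Section VII. We show that both answers are positive for generic locally invertible plants, in every smoothness class, provided that the cost is regular and static controllers suffice for it on finite systems.

*Outline of the Proposed Approach.* An abstraction introduces a small error at each step. The upper bound treats this error as an adversary, and the lower bound treats it as an ally. We must therefore turn solutions that are helped by small errors into solutions that withstand them. The errors accumulate over unbounded time, and the linearization of (1) need not be controllable.

We first show that, along any piece of solution of a fixed length, a generic plant can correct all small errors in a cone that is nearly a half-space. Where two such pieces meet, there are two possibilities. If their half-spaces differ, switching from one piece to the other corrects errors in all directions. If they agree, a single small push of the plant moves the errors into the correctable half-space for both pieces. The spatial resolution at which the push is defined does not depend on the size of the errors, and so the push is small in $C^\infty$. An auxiliary finite game selects switches that do not increase the cost. A Baire argument finally removes the perturbation.

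*Related Work.* Abstractions that approximate a plant in both directions exist under incremental stability [4]. Without stability, Liu [5] showed that a controller can be computed whenever a perturbed version of the problem is solvable. As pointed out in [1] and again in [6], this does not settle completeness for the given plant. The work [6] constructs pairs of abstractions that certify solvability and unsolvability for monotone systems. Lower bounds, or two-sided bounds, for reaching a target appear in [7], [8], and asymptotic optimality for stochastic plants is studied in [9]. The observation that insensitivity to small perturbations yields decidability is known from verification [10]. Our task is to prove this insensitivity.

The comparison of pseudo-orbits with solutions is classical in control theory. It has been carried out under an inner-pair condition, for all but countably many control ranges [11], and under hyperbolicity [12], [13]. For diffeomorphisms without inputs, the connecting lemma of Bonatti and Crovisier [14] gives a generic result in the $C^1$ topology, by perturbations that are not small in $C^2$.

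Several of our tools have precedents. Generic corank one of singular trajectories is known in continuous time [15], [16], and second-order openness arguments are standard [17, Ch. 20]. Closing orbits by a global push in a coherent direction is used in [18] for diffeomorphisms with a one-dimensional center. The auxiliary game adapts a device from the theory of positional strategies [19].

*Summary of Contributions.* Firstly, we prove that a dense set of plants is controllable into near half-spaces along all solutions (Section IV). Secondly, we prove a $C^\infty$ connecting lemma that respects the cost and serves all initial states at once (Section V). Thirdly, we obtain generic convergence of both bounds, together with completeness and termination (Section VI).

Genericity is meant in the sense of Baire, among the discrete-time plants of Definition III.1, and the residual set depends on the cost. Unlike [1], we treat neither disturbances of fixed size nor accumulated running costs. Objectives that need memory on finite systems, such as general LTL formulas, are also not covered.

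## II. Preliminaries

The Euclidean norm is $|\cdot|$, and $\|z-z'\|=\sup_t|z(t)-z'(t)|$ for sequences. We write $[s;t]$ for an interval of integers, $\sigma$ for the backward shift, and $\operatorname{vol}$ for Lebesgue measure. A set is *residual* if it contains a countable intersection of open dense sets. For maps on $\mathbb R^{n+m}$, the $C^k$ topology refers to uniform convergence on compact sets.

The upper and lower semi-continuous (u.s.c., l.s.c.) envelopes of $V\colon X\to[0,1]$ are $V^*$ and $V_*$. As in [1], functions $W_i\ge V^*$ *hypo-converge* to $V^*$ if $\limsup W_i(p_i)\le V^*(p)$ whenever $p_i\to p$. *Epi-convergence* of $W_i\le V_*$ to $V_*$ is defined symmetrically. Both imply pointwise convergence.

A *finite game* has finitely many positions, each with a finite nonempty set of moves. Every move carries a label and a nonempty set of successor positions. A strategy chooses a move from the history, and then an adversary chooses a successor. The strategy is *static* if its choice depends only on the current position.

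## III. An Infinite-Horizon Optimal Control Problem

### A. Problem definition

Throughout, $n,m\ge1$, the sets $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ are compact and convex with nonempty interior, and $0\in\operatorname{int}U$. We put $Z=X\times U$ and write $x_q$ for the state component of $q\in Z$.

**Definition III.1.** For $r\in\mathbb N\cup\{\infty\}$, the space $\mathcal P^r$ of *plants* consists of all $C^r$ maps $f\colon Z\to\operatorname{int}X$ for which $D_xf$ is invertible on $Z$.

This is an open subset of the Fréchet space $C^r(Z,\mathbb R^n)$, hence a Baire space. Invertibility holds for sampled smooth differential equations. The requirement $f(Z)\subseteq\operatorname{int}X$ is harmless if the state is constrained to a bounded set: take a large box $X$ and compose $f$ with a diffeomorphism $\mathbb R^n\to\operatorname{int}X$ that is the identity on the relevant region.

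A *cost functional* $J\colon Z^{\mathbb Z_+}\to[0,1]$ is given by a set $K\subseteq X$, an exit cost $G\colon X\to[0,1]$, and a tail cost $H\colon Z^{\mathbb Z_+}\to[0,1]$ with $H\circ\sigma=H$:

$$J(x,u)=\begin{cases}G(x(T)),&\text{if $T$ is the first time with }x(T)\notin K,\\ H(x,u),&\text{if $x(t)\in K$ for all }t.\end{cases}\tag{2}$$

The *value function* $V(f,p)$ is the infimum of $J$ over the solutions of (1) with $x(0)=p$. We drop the argument $f$ when it is fixed. We use two hypotheses.

**(A1)** Every finite game with labels in $Z$ has a static strategy that, from every position, minimizes the worst-case value of $J$ on the sequence of labels.

**(A2)** There is a $C^\infty$ vector field with compact support in $\operatorname{int}X$ whose flow $\varphi$ has the following property, where $\psi_b(x,u)=(\varphi_b(x),2^{-b}u)$. For every $\varepsilon>0$ and every sufficiently small $b>0$ there is $\eta>0$ such that
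$$J(\psi_b\circ z')\le J(z)+\varepsilon\quad\text{for all }z,z'\in Z^{\mathbb Z_+}\text{ with }\|z-z'\|\le\eta .$$

Neither hypothesis involves the plant.

Two auxiliary value functions describe the effect of small errors. A *$\delta$-solution of $f$ from $p$* is a sequence $z=(x,u)$ in $Z$ with $|x(0)-p|\le\delta$ and $|x(t+1)-f(z(t))|\le\delta$ for all $t$. A *controller* generates $u(t)$ from $x(0),\dots,x(t)$. Define

$$V^-_\delta(f,p)=\inf\{J(z): z\text{ is a $\delta$-solution from }p\},\qquad V^+_\delta(f,p)=\inf_{\text{controllers}}\ \sup J(z').$$

The supremum is over all $z'\in Z^{\mathbb Z_+}$ within distance $\delta$ of some $\delta$-solution from $p$ generated by the controller. Put $V^-=\sup_{\delta>0}V^-_\delta$ and $V^+=\inf_{\delta>0}V^+_\delta$, so that $V^-\le V\le V^+$.

If $\sup|f'-f|\le\delta/2$ and $|p'-p|\le\delta/2$, every $\delta/2$-solution of $f'$ from $p'$ is a $\delta$-solution of $f$ from $p$. Hence

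$$V^-_{\delta/2}(f',p')\ge V^-_\delta(f,p),\qquad V^+_{\delta/2}(f',p')\le V^+_\delta(f,p).\tag{3}$$

In particular, $V^-$ is l.s.c. and $V^+$ is u.s.c. on $\mathcal P^r\times X$.

### B. Important special cases

**Example III.2 (Reach-avoid).** Given a safe set $S$ and a target $D$, let $K=S\setminus D$ and $H=1$. Let $G=0$ on $D$ and $G=1$ elsewhere.

**Example III.3 (Safety with a Rabin condition).** Let $K=S$ and $G=1$, and take finitely many pairs of sets $(S_j,D_j)$. Put $H(x,u)=0$ if, for some $j$, the state eventually stays in $S_j$ and visits $D_j$ infinitely often. Otherwise put $H(x,u)=1$. Safety, Büchi and reach-and-stay problems are special cases.

**Example III.4 (Constrained average cost).** Let $K=S$, $G=1$ and $H(z)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\ell(z(t))$. Here $\ell$ is continuous and normalized to take values in $[0,1/2]$, so the cost $1$ signals a violated constraint.

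In these examples (A1) follows from the existence of static optimal strategies in reachability, Rabin [20] and mean-payoff games [21]. It suffices to redirect moves labeled outside $K$ to absorbing positions of the appropriate cost.

We call the sets in an example *regular* if some vector field as in (A2) satisfies $\varphi_b(\operatorname{cl}M)\subseteq\operatorname{int}M$ for all small $b>0$ and each of these sets $M\ne X$. A partition of unity provides such a field if the sets are Lipschitz domains with closures in $\operatorname{int}X$ and pairwise disjoint boundaries.

Regularity implies (A2). Indeed, $\varphi_b$ maps a neighborhood of $\operatorname{cl}M$ into $M$, so every membership $x(t)\in M$ passes to $\varphi_b(x'(t))$ if $\eta$ is small. The qualitative requirements are monotone in these memberships, and $\ell$ is uniformly continuous.

## IV. Generic Controllability into a Half-Space

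For $f\in C^\infty(\mathbb R^{n+m},\mathbb R^n)$, let $E^f(x,u)$ be the state reached from $x$ under the inputs $u=(u_0,\dots,u_{k-1})$, and let $L=D_uE^f(x,u)$. We refer to the corresponding piece of solution as a *segment* of length $k$. Put
$$N_0=2n(n+1),\qquad N=(2n+3)N_0 .$$

**Definition IV.1.** A segment is *nondegenerate* if either $L$ has rank $n$, or $L$ has rank $n-1$ and the form $\langle\pi,D^2_uE^f(x,u)[\cdot,\cdot]\rangle$ does not vanish on $\ker L$, where $0\ne\pi\perp\operatorname{im}L$. The map $f$ is a *nondegenerate plant* if $f|_Z\in\mathcal P^\infty$ and all its segments of length $N$ in $Z$ are nondegenerate.

**Proposition IV.2.** Nondegenerate plants are dense in $\mathcal P^r$.

*Proof.* Restrictions of smooth maps are dense in $\mathcal P^r$. It therefore suffices to show that, for a residual set of $f$ in the Whitney $C^\infty$ topology, every segment of length $N$ along which $D_xf$ is invertible is nondegenerate.

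Let $A_t$, $B_t$ and $C_t$ be the values of $D_xf$, $D_uf$ and $D^2f$ along a segment of length $k$. An input variation $v$ produces $\xi_0=0$ and $\xi_{t+1}=A_t\xi_t+B_tv_t$, and $Lv=\xi_k$. Put $p_k=\pi$ and $p_t=A_t^\top p_{t+1}$. Then $\pi\perp\operatorname{im}L$ iff $B_t^\top p_{t+1}=0$ for all $t$. The form in Definition IV.1 equals

$$\sum_{t<k}\big\langle p_{t+1},C_t[(\xi_t,v_t),(\xi'_t,v'_t)]\big\rangle .\tag{4}$$

Extending variations by zero, we see that a segment is nondegenerate if one of its subsegments is.

A segment may repeat points, so we associate a connected directed multigraph with it. The $\nu$ vertices are the distinct states, including the final one. The $e$ edges are the distinct pairs $(x_t,u_t)$. For each length there are finitely many patterns of this kind.

The multijet transversality theorem [22, Ch. II, Th. 4.13] states that, for a residual set of $f$, the map assigning to $e$ distinct points the $2$-jets of $f$ at these points is transversal to a given submanifold. That map therefore misses any given semialgebraic set of codimension greater than $(n+m)e$. The incidences of a pattern impose $2ne-n\nu$ independent linear conditions on the arguments and values of $f$ at the edges. Consequently, for a given pattern, any semialgebraic set of edge data $(A,B,C)$ with

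$$\text{codimension}>me+n(\nu-e)\tag{5}$$

is avoided by generic $f$. We apply this in three cases. In each count we fix an auxiliary subspace, count conditions, and subtract the dimension of the corresponding Grassmannian.

*Case 1: $e>\nu$.* For fixed matrices $A$ and a fixed line $\mathbb R\pi$, the relation $\pi\perp\operatorname{im}L$ imposes at least $m$ conditions on the matrix $B$ of each edge. So $\operatorname{rank}L<n$ has codimension at least $me-(n-1)$, and (5) holds.

*Case 2: $k=N_0$ and all states are distinct.* Here (5) requires codimension greater than $mk+n$. If $n\ge2$, the condition $\operatorname{rank}L\le n-2$ has codimension at least $2mk-2(n-2)$, which suffices.

Rank $n-1$ has codimension at least $mk-(n-1)$ in $(A,B)$. Divide the segment into $2n$ blocks of $n+1$ steps. Each block supports a nonzero $v\in\ker L$, and its $\xi$ vanishes outside the block. Vanishing of (4) on these variations imposes $2n$ independent linear conditions on $C$. The total codimension is at least $mk+n+1$.

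*Case 3: the segment makes $2n+1$ laps around a simple cycle of length $e=\nu\le N_0$.* Here (5) requires codimension greater than $me$. By the Cayley–Hamilton theorem, $R=\operatorname{im}L$ is invariant under $A_{e-1}\cdots A_0$. Fix a subspace $R$ of codimension $d\ge1$. Invariance imposes $d(n-d)$ conditions on $A_{e-1}$, and $\operatorname{im}L\subseteq R$ imposes $dme$ conditions on $B$. The Grassmannian has dimension $d(n-d)$, so rank $n-d$ has codimension at least $dme$. This settles $d\ge2$.

For $d=1$ we need one nontrivial condition on $C$. Take a nonzero $v\in\ker L$ supported in the first $n+1$ laps, and an edge at which $v$ is nonzero in some lap. Let $j_0$ and $j_1$ be the first and last such laps. Let $v'\in\ker L$ be $v$ delayed by $j_1-j_0\le n$ laps. Suppose $C$ is zero except for its input-input block at that edge. Then only lap $j_1$ contributes to (4), and this contribution is nonzero for a suitable symmetric block. So (5) holds.

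Now consider any segment of length $N$. Assume that Case 1 does not apply to it, and that Case 2 applies to none of its subsegments. Then its graph has at most one undirected cycle, while both its first and its last $N_0$ steps traverse a directed cycle. All edges off that cycle are bridges, so a walk that leaves the cycle cannot return. The middle $(2n+1)N_0$ steps thus run along the cycle, and Case 3 applies to a subsegment. ∎

**Lemma IV.3.** Let $f$ be a nondegenerate plant and let $\theta,\eta_1>0$. There are $\alpha>0$, a $C^1$-neighborhood of $f$, and unit vectors $\pi(x,u)$ for $(x,u)\in X\times U^N$, with the following property. If $g$ is in that neighborhood, $|x'-x|\le\alpha$, $|y|\le\alpha$ and
$$\langle\pi(x,u),y\rangle\ge\theta|y|,$$
then $E^g(x',u+v)=E^g(x',u)-y$ for some $v$ with $|v|\le\eta_1$.

*Proof.* We do not require $\pi$ to be continuous. By compactness it suffices to find one vector $\pi$ that works near a given $(\bar x,\bar u)$. Put $E_0(v)=E^f(\bar x,\bar u+v)$. The maps $E(v)=E^g(x',u+v)$ to be considered are $C^1$-close to $E_0$. If $L=DE_0(0)$ is surjective, the inverse function theorem gives the claim for any $\pi$.

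Otherwise choose a unit vector $\pi\perp\operatorname{im}L$ and $\bar v\in\ker L$ with $\langle\pi,D^2E_0(0)[\bar v,\bar v]\rangle=-2$. Fix a complement of $\ker L$. For small $\tau$, small $y$ and $E$ near $E_0$, the implicit function theorem gives a unique small $\zeta(\tau)$ in this complement such that
$$E(\tau\bar v+\zeta(\tau))-E(0)+y=\gamma(\tau)\pi$$
for some scalar $\gamma(\tau)$. Both $\zeta$ and $\gamma$ depend continuously on $(\tau,E,y)$, and $|\zeta(0)|\le c_0|y|$ with a constant $c_0$.

For $E=E_0$ and $y=0$ we have $\zeta(\tau)=O(\tau^2)$ and $\gamma(\tau)=-\tau^2+o(\tau^2)$. Fix $\tau_0>0$ such that $\gamma(\tau_0)<0$ and $|\tau\bar v+\zeta(\tau)|<\eta_1$ on $[0,\tau_0]$. These inequalities persist for $E$ near $E_0$ and small $y$.

Since $\pi^\top L=0$, we may also assume $|\pi^\top DE|\le\theta/c_0$ on the ball of radius $c_0|y|$. Then $\gamma(0)\ge\langle\pi,y\rangle-\theta|y|\ge0$. So $\gamma$ has a zero $\tau\in[0,\tau_0]$, and $v=\tau\bar v+\zeta(\tau)$ is as required. ∎

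## V. A Connecting Lemma for Controlled Pseudo-Orbits

The next result converts pseudo-orbits of $f$ into robust closed-loop solutions of a nearby plant. It is essential that $\delta$ does not depend on the set $Q$, and that one perturbation serves all $q$.

**Theorem V.1.** Let $f$ be a nondegenerate plant, $\mathcal G$ a $C^\infty$-neighborhood of $f$, and $\eta>0$. There is $\delta>0$ with the following property.

Let $J$ be of the form (2) and satisfy (A1), and let $c\in\mathbb R$. Let $Q\subseteq Z$ be finite, and let $\kappa\colon Q\to Q$ satisfy $|f(q)-x_{\kappa q}|\le\delta$ for all $q$. Then there is $g\in\mathcal G$ such that, for every $q\in Q$ with $J(q,\kappa q,\kappa^2q,\dots)\le c$, some controller with values within distance $\eta$ of $U$ achieves the following. If a sequence $z=(x,u)$ in $X\times\mathbb R^m$ is generated by the controller and satisfies

$$|x(0)-x_q|\le\delta,\qquad|x(t+1)-g(z(t))|\le\delta\quad\text{for all }t,\tag{6}$$

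then $\|z-w\|\le\eta$ for some $w\in Z^{\mathbb Z_+}$ with $J(w)\le c$.

### A. Two ways to correct errors

Fix $f$ and $\eta$, and consider sequences $q_t=(x_t,u_t)$ in $Z$. The *defect* of a sequence is $\sup_t|f(q_t)-x_{t+1}|$. Let $\Phi(t',t)$ be the transition matrix of $\xi_{t+1}=D_xf(q_t)\xi_t$, which is defined also for $t'<t$. Choose $\Lambda\ge1$ that bounds the norm of $\Phi(t',t)$ for all sequences and all $|t'-t|\le4N$. Put
$$\lambda=\frac1{4N\Lambda},\qquad\theta=\lambda^2 .$$

Choose $\eta_1>0$ so that changing each input of a solution of (1) by at most $\eta_1$ moves its first $4N$ state-input pairs by at most $\eta/4$. Apply Lemma IV.3 with $\theta$ and $\eta_1$. The *window* $[s;s+N]$ of a sequence has the vector $\pi_s=\pi(x_s,u_s,\dots,u_{s+N-1})$. Its *direction at time $t$* is
$$p^s_t=\frac{\Phi(s+N,t)^\top\pi_s}{|\Phi(s+N,t)^\top\pi_s|}.$$

We say that $g$ *can follow* $q_0,\dots,q_k$ *from* $x$ if some solution of $g$ starting at $x$ satisfies $|z(t)-q_t|\le\eta/2$ for $t<k$ and ends exactly at $x_k$.

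A sequence $q_0,\dots,q_k$ with $k\in\{3N,4N\}$ is a *crossing* if $|p^0_t-p^s_t|\ge1/4$ for some $s\in[N;2N]$ and $t\in[0;2N]$.

**Lemma V.2.** There is $\beta>0$ such that every $g$ sufficiently $C^1$-close to $f$ can follow every crossing of defect at most $2\beta$, from every $x$ with $|x-x_0|\le\beta$.

*Proof.* Let $d$ be the unit vector along $p^s_t-p^0_t$. Then $\langle p^s_t,d\rangle=-\langle p^0_t,d\rangle\ge1/8$. The vectors $d'=\Phi(N,t)d$ and $d''=\Phi(s+N,t)d$ have norm at most $\Lambda$, and
$$\langle\pi_0,-d'\rangle\ge\frac1{8\Lambda},\qquad\langle\pi_s,d''\rangle\ge\frac1{8\Lambda},\qquad\frac1{8\Lambda}\ge2\theta\Lambda .\tag{7}$$

Let $\tau>0$ be small. We write $o(1)$ for terms that tend to zero as $\beta\to0$ and $g\to f$, uniformly over all crossings.

Lemma IV.3 with $y=-\tau d'$ steers $g$ in the first window to $x_N+\tau d'+o(1)$. Under the nominal inputs $u_t$, the state at time $s$ is then $x_s+O(\tau)+o(1)$. The state at time $s+N$ would be $x_{s+N}+\tau d''+O(\tau^2)+o(1)$.

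By the inverse function theorem, some point $x_{s+N}+o(1)$ is carried exactly to $x_k$ by $g$ under the remaining nominal inputs. The estimate is uniform because the inverse transition matrices are bounded by $\Lambda$. To reach that point we must remove an error $y=\tau d''+O(\tau^2)+o(1)$ in the window $[s;s+N]$.

Fix $\tau$ small, and then take $\beta$ and $g-f$ small. By (7), Lemma IV.3 applies to this $y$. The two windows use disjoint sets of inputs, so the deviation from the $q_t$ is at most $\eta/4+o(1)$. ∎

Fix this $\beta$. Choose finitely many smooth functions $\chi_i\ge0$ on $\mathbb R^n$, with supports of diameter at most $\beta$, such that $\sum\chi_i\le1$ with equality on $X$. We use the perturbations

$$g=f+a\,\Gamma\circ f,\qquad\Gamma=\sum_i\chi_i\gamma_i,\qquad\gamma_i\in\mathbb R^n,\ |\gamma_i|\le1.\tag{8}$$

They tend to $f$ in $C^\infty$ as $a\to0$, uniformly in the vectors $\gamma_i$.

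**Lemma V.3.** For all sufficiently small $a>0$, every $g$ of the form (8) can follow $q_0,\dots,q_N$ from $x$, provided that the defect and $|x-x_0|$ are at most $a^2$ and

$$\sum_{t=1}^N\langle\pi_0,\Phi(N,t)\Gamma(x_t)\rangle\ge\lambda/2 .\tag{9}$$

*Proof.* Under the nominal inputs, the error $y_t=x(t)-x_t$ satisfies $y_0=O(a^2)$ and
$$y_{t+1}=D_xf(q_t)y_t+a\Gamma(x_{t+1})+O(a^2),$$
with constants independent of the sequence and of the $\gamma_i$. Thus $\langle\pi_0,y_N\rangle\ge a\lambda/2-O(a^2)$, whereas $\theta|y_N|\le a\lambda/4+O(a^2)$. For small $a$, Lemma IV.3 removes the error $y_N$, and the deviation is at most $\eta/4+O(a)$. ∎

### B. Proof of Theorem V.1

Fix $a>0$ so small that $a^2\le\beta$, all maps (8) belong to $\mathcal G$, and Lemmas V.2 and V.3 apply to them. We also require that nominal inputs keep the deviation below $\eta/2$ for $N$ steps whenever the defect and the initial error are at most $a^2$.

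Next fix $\delta\in(0,a^2]$ so small that, for all maps (8), disturbances of size $\delta$ acting for $4N$ steps move a solution within distance $\eta$ of $Z$ by at most $\min\{a^2,\eta/2\}$. None of these choices involves $J$, $c$, $Q$ or $\kappa$.

*Step 1: Switches that preserve the cost.* Call $q\in Q$ *good* if $J(q,\kappa q,\dots)\le c$, and *live* if in addition $x_q\in K$. By (2), $\kappa$ maps live points to good points. Let $Q_i$ be the set of live $q$ with $\chi_i(x_q)>0$. We put $\gamma_i=0$ if $Q_i$ is empty, and ignore such indices from now on.

Consider the game whose positions are the points of $Q$ and the indices $i$. The only move at position $q$ is $q$, and the moves at position $i$ are the elements of $Q_i$. The move $q$ has label $q$. Its successors are $\kappa q$ and all $i$ with $\kappa q\in Q_i$.

From a good position $q$, playing $\kappa^tq$ at time $t$ is always possible and costs at most $c$. By (A1), one static strategy achieves the bound $c$ from all good positions. Let $\bar q_i\in Q_i$ be its move at $i$. Then every sequence with a good first term and

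$$q_{t+1}\in\{\kappa q_t\}\cup\{\bar q_i:\kappa q_t\in Q_i\}\quad\text{for all }t\tag{10}$$

has cost at most $c$.

*Step 2: The perturbation.* For $q\in Q$ and $j\in[0;N-1]$, let $d^j(q)$ be the direction at time $0$ of the window $[j;j+N]$ of $(q,\kappa q,\dots)$. Put $d_i=d^0(\bar q_i)$. Call $i$ *clean* if
$$|d^j(q)-d_i|\le1/2\quad\text{for all }q\in Q_i\text{ and }j\in[0;N-1].$$
Define $g$ by (8), with $\gamma_i=d_i$ if $i$ is clean and $\gamma_i=\lambda d_i$ otherwise.

*Step 3: The reference sequence.* Given a good $q$, we construct a sequence with $q_0=q$ and divide time into consecutive *episodes*. Up to a shift of time, each episode will be either a crossing or *plain*, by which we mean that it has length $N$, defect at most $\delta$, and satisfies (9).

The construction proceeds in rounds. A round begins at a time $s$, initially $s=0$, at which $q_0,\dots,q_s$ are final. Continue the sequence tentatively by iterating $\kappa$. To *switch to $q'$ at time $t$* means to replace $q_t$ by $q'$ and the later terms by the iterates of $q'$.

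If $x_t\notin K$ for some $t\le s+N$, the construction ends. Otherwise $q_0,\dots,q_{s+N}$ are live, since we only ever switch to live points. We then use the first applicable rule below.

For $s=0$:

- **(a)** If $|p^0_t-p^N_t|>1/2$ for some $t\in[1;N]$, make no switch.
- **(b)** If $q_N\in Q_i$ for an index $i$ that is not clean, then two of the vectors $d^j(q')$ with $q'\in Q_i$ are more than $1/2$ apart. One of them is more than $1/4$ away from $p^0_N$. Switch to the corresponding $q'$ at time $N$.
- **(c)** Otherwise make $[0;N]$ an episode.

In cases (a) and (b), $[0;4N]$ is a crossing, and we make it an episode.

For $s>0$:

- **(a′)** If $|p^{s-N}_t-p^s_t|>1/2$ for some $t\in[s+1;s+N]$, make no switch.
- **(b′)** If $|p^{s-N}_t-d_i|>1/2$ for some such $t$ and some $i$ with $q_t\in Q_i$, switch to $\bar q_i$ at time $t$.
- **(c′)** Otherwise make $[s;s+N]$ an episode.

The switch in (b′) leaves $p^{s-N}_t$ unchanged and yields $p^t_t=d_i$. So in cases (a′) and (b′), $[s-N;s+3N]$ is a crossing. We make it an episode and take $[s-N;s]$ away from the preceding episode. If that episode had length $N$, it disappears. If it was a crossing of length $4N$, it remains a crossing, of length $3N$.

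In all cases the next round begins at the end of the new episode. Each episode is modified at most once. Each crossing has defect at most $\delta+\beta\le2\beta$.

We check that (c) and (c′) produce plain episodes. Recall that unit vectors at distance at most $1$ have inner product at least $1/2$.

In case (c′) we have $|p^s_t-d_i|\le1$ whenever $t\in[s+1;s+N]$ and $\chi_i(x_t)>0$. Hence $\langle p^s_t,\Gamma(x_t)\rangle\ge\lambda/2$. All terms in (9) are therefore positive, and the last is at least $\lambda/2$.

In case (c) we have $p^N_t=d^{N-t}(q_t)$ for $t\in[1;N]$. Hence $|p^0_t-d_i|\le1$ for every clean $i$ with $\chi_i(x_t)>0$. The other indices contribute at least $-\lambda\Lambda$ to each term of (9). At $t=N$ only clean indices occur, so the last term is at least $1/2$. The sum is at least $1/2-N\lambda\Lambda=1/4\ge\lambda/2$.

The resulting sequence satisfies (10), except possibly at the single switch in (b). That switch leads to a live point and occurs before any exit from $K$. By (2), the terms before it do not affect the cost. Thus $J(q_0,q_1,\dots)\le c$.

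*Step 4: The controller.* Suppose that an episode begins at time $s$ with $|x(s)-x_s|\le a^2$, as is the case for $s=0$ by (6). The controller applies, in open loop, the inputs provided by Lemma V.2 or V.3. By the choice of $\delta$, the deviation from the reference stays at most $\eta$, and the state error at the end of the episode is again at most $a^2$.

If the reference never leaves $K$, this continues forever and we put $w(t)=q_t$. Otherwise let $T$ be its exit time. At most $N$ steps separate the end of the last episode, or time $0$ if there is none, from $T$. On these steps and at time $T$ the controller applies the nominal inputs, unless $T$ falls within an episode. After time $T$ it applies the input $0$. Put $w(t)=q_t$ for $t\le T$ and $w(t)=z(t)$ for $t>T$.

In both cases $\|z-w\|\le\eta$ and $J(w)\le c$. On histories that violate (6) the controller outputs $0$. ∎

## VI. Main Results

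### A. Abstractions and their conservatism

We use the conditions of [1, Sec. VI] on cells, inputs and transitions. In order to obtain a lower bound as well, we add input cells.

**Definition VI.1.** An *abstraction of conservatism $\rho>0$* of $f\in\mathcal P^r$ consists of:

- a finite cover of $X$ by nonempty closed cells $\Omega\subseteq X$ of diameter at most $\rho$;
- finitely many inputs $\hat u\in U$, with sets $\Theta(\hat u)\subseteq U$ that cover $U$, where $\Theta(\hat u)$ contains $\hat u$ and lies within distance $\rho$ of it;
- sets $F(\Omega,\hat u)$ of cells, which contain every cell meeting $f(\Omega\times\Theta(\hat u))$, and contain only cells at distance at most $\rho$ from $f(\Omega\times\{\hat u\})$.

A *play* is a sequence $(\Omega_t,\hat u_t)$ with $\Omega_{t+1}\in F(\Omega_t,\hat u_t)$. Its *upper cost* is the supremum of $J(x,\hat u)$ over all $x(t)\in\Omega_t$. Its *lower cost* is the infimum of $J(x,u)$ over all $x(t)\in\Omega_t$ and $u(t)\in\Theta(\hat u_t)$.

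Let $\overline W(p)$ be the maximum, over initial cells containing $p$, of the minimax upper cost. Here the controller chooses the inputs and the adversary chooses the successor cells. Let $\underline W(p)$ be the infimum of the lower cost over all plays with $p\in\Omega_0$.

An abstract strategy, composed with the quantizer, controls the plant at no more than its worst-case upper cost. In Examples III.2–III.4, the two bounds are values of finite reachability, Muller or mean-payoff games.

**Lemma VI.2.** With $\delta=2(1+\operatorname{Lip}f)\rho$ we have
$$V^-_\delta\le\underline W\le V_*\le V^*\le\overline W\le V^+_\delta .$$

*Proof.* Every solution of (1) lies in the cells of some play, so $\underline W\le V$. Composing abstract strategies with the quantizer gives $V\le\overline W$. Since the cover is finite and closed, $\underline W$ is l.s.c. and $\overline W$ is u.s.c. This proves the inner inequalities.

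Let $\Omega'\in F(\Omega,\hat u)$, $x\in\Omega$, $x'\in\Omega'$, and let $u\in U$ satisfy $|u-\hat u|\le\rho$. Then $|x'-f(x,u)|\le\delta$. This proves the first inequality.

For the last one, fix a point in each cell. Given any controller, feed it these points and replace its output $u$ by some $\hat u$ with $u\in\Theta(\hat u)$. This defines an abstract strategy. Along each of its plays, the chosen points and the outputs form a $\delta$-solution generated by the controller. Every sequence entering the upper cost is within distance $\delta$ of that $\delta$-solution. ∎

### B. Generic insensitivity of the value function

**Theorem VI.3.** Let $J$ be of the form (2) and satisfy (A1) and (A2), and let $r\in\mathbb N\cup\{\infty\}$. There is a residual set $\mathcal R\subseteq\mathcal P^r$ such that the following holds for every $f\in\mathcal R$.

1. $V^+=(V^-)^*=V^*$ and $V^-=(V^+)_*=V_*$ everywhere on $X$.
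2. $V^-=V=V^+$ almost everywhere on $X$.

The proof uses the following consequence of the connecting lemma.

**Lemma VI.4.** Under the hypotheses of Theorem VI.3, let $\mathcal U\subseteq\mathcal P^r$ be open and let $f\in\mathcal U$ be nondegenerate. Let $c\in\mathbb R$ and $\varepsilon>0$. For every sufficiently small $b>0$ there is $h\in\mathcal U$ such that, for all $p\in X$,
$$V^-(f,p)\le c\quad\Longrightarrow\quad V^+(h,\varphi_{2b}(p))\le c+3\varepsilon .$$

*Proof.* For smooth $g$ put $g^b=(\varphi_{2b}\circ g\circ\psi_{2b}^{-1})|_Z$. If $b$ is small, then $f^b\in\mathcal U$ and (A2) holds with some radius $\eta_0$. Choose a $C^\infty$-neighborhood $\mathcal G$ of $f$ such that $g^b\in\mathcal U$ for all $g\in\mathcal G$.

Since $2^{-b}U\subseteq\operatorname{int}U$, there is $\eta>0$ such that
$$z\in X\times\mathbb R^m,\ w\in Z,\ |z-w|\le2\eta\quad\Longrightarrow\quad\psi_b(z)\in Z,\ \ |\psi_b(z)-\psi_b(w)|\le\eta_0.\tag{11}$$

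Take $\delta$ from Theorem V.1. The functional $J'(z)=J(\psi_b\circ z)$ is again of the form (2). It satisfies (A1), since any game may be relabeled by $\psi_b$.

Choose $\delta'\in(0,\eta_0]$ with $(2+\operatorname{Lip}f|_Z)\delta'\le\delta/2$, and a finite $\delta'$-dense set $Q\subseteq Z$. Draw an edge labeled $q$ from $q$ to $q'$ whenever $|f(q)-x_{q'}|\le\delta$. Every point has an outgoing edge. By (A1) there is a successor map $\kappa$ whose orbits minimize $J'$ among the paths from each point. Let $g$ be given by Theorem V.1 for $J'$, $Q$, $\kappa$ and the level $c+2\varepsilon$. Put $h=g^b$.

Suppose $V^-(f,p)\le c$. Some $\delta'$-solution from $p$ has cost at most $c+\varepsilon$. Rounding it to $Q$ gives a path whose $J'$-cost is at most $c+2\varepsilon$, by (A2). Its initial point $q$ satisfies $|x_q-p|\le\delta/2$ and $J'(q,\kappa q,\dots)\le c+2\varepsilon$. Theorem V.1 provides a controller for $q$. Transforming it by $\psi_{2b}$ gives a controller for $h$ with values in $U$.

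Let $\delta''$ be small. Consider a $\delta''$-solution of $h$ from $\varphi_{2b}(p)$ generated by this controller. Its image under $\psi_{2b}^{-1}$ satisfies (6), and so lies within distance $\eta$ of some $w$ with $J'(w)\le c+2\varepsilon$. Any sequence in $Z$ within distance $\delta''$ of the $\delta''$-solution has the form $\psi_{2b}\circ z'$ with $\|z'-w\|\le2\eta$. By (11) and (A2),
$$J(\psi_b\circ\psi_b\circ z')\le J(\psi_b\circ w)+\varepsilon\le c+3\varepsilon .\qquad∎$$

*Proof of Theorem VI.3.* Let $c$ and $\varepsilon>0$ be rational. Let $B'$ and $B$ be the intersections of $X$ with a closed ball and with a larger concentric open ball, both with rational data. Define

$$\begin{aligned}
\mathcal O_1&=\{f:\ V^->c\text{ somewhere in }B,\ \text{ or }\ V^+<c+\varepsilon\text{ on }B'\},\\
\mathcal O_2&=\{f:\ V^->c\text{ on }B',\ \text{ or }\ V^+<c+\varepsilon\text{ somewhere in }B\},\\
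\mathcal O_3&=\{f:\ \operatorname{vol}\{V^-\le c\}<\operatorname{vol}\{V^+<c+\varepsilon\}+\varepsilon\}.
\end{aligned}$$

The sets $\mathcal O_1$ and $\mathcal O_2$ are open, by the joint semi-continuity of $V^\pm$ and the compactness of $B'$. By the same semi-continuity and Fatou's lemma, $\operatorname{vol}\{V^-\le c\}$ is u.s.c. in $f$ and $\operatorname{vol}\{V^+<c+\varepsilon\}$ is l.s.c. in $f$. So $\mathcal O_3$ is open too.

To prove density, let $\mathcal U$ be nonempty and open. By Proposition IV.2 it contains a nondegenerate $f$. For small $b$ we have $B'\subseteq\varphi_{2b}(B)$ and $\varphi_{2b}(B')\subseteq B$. If $f$ violates the first alternative in $\mathcal O_1$ or in $\mathcal O_2$, then Lemma IV.4's counterpart for values, namely Lemma VI.4 with $\varepsilon/4$, gives $h\in\mathcal U$ satisfying the second.

For $\mathcal O_3$, let $M$ be the supremum of $\operatorname{vol}\{V^-\le c\}$ over the nondegenerate plants in $\mathcal U$. Choose one of them for which this volume exceeds $M-\varepsilon/2$. The Jacobian of $\varphi_{2b}$ tends uniformly to $1$ as $b\to0$. Hence Lemma VI.4 gives $h\in\mathcal U$ with
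$$\operatorname{vol}\{V^+(h,\cdot)<c+\varepsilon\}>M-\varepsilon .$$
This inequality is an open condition, so we may take $h$ nondegenerate. Then $\operatorname{vol}\{V^-(h,\cdot)\le c\}\le M$, and so $h\in\mathcal O_3$.

Let $\mathcal R$ be the intersection of all these countably many sets, and let $f\in\mathcal R$.

If $(V^-)^*(p)<c$, then $V^-\le c$ on some $B$ with $p\in B'$. The sets $\mathcal O_1$ give $V^+(p)\le c$. Hence $V^+\le(V^-)^*\le V^*\le V^+$.

If $V^-(p)\le c$, the sets $\mathcal O_2$ give $(V^+)_*(p)\le c$. Hence $(V^+)_*\le V^-\le V_*\le(V^+)_*$.

Letting $\varepsilon\to0$ in $\mathcal O_3$ gives $\operatorname{vol}\{V^-\le c\}\le\operatorname{vol}\{V^+\le c\}$. Thus $\{V^-\le c<V^+\}$ is a null set for each rational $c$, which proves the second claim. ∎

### C. Convergence, completeness and termination

**Theorem VI.5.** Under the hypotheses of Theorem VI.3, let $f\in\mathcal R$. Take any sequence of abstractions of $f$ whose conservatism tends to zero. Then $\overline W_i$ hypo-converges to $V^*$, $\underline W_i$ epi-converges to $V_*$, and
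$$\lim_{i\to\infty}\int_X\big(\overline W_i-\underline W_i\big)=0 .$$

*Proof.* Let $p_i\to p$ and $\delta>0$. By Lemma VI.2 and (3), for large $i$ we have
$$V^-_\delta(p)\le\underline W_i(p_i)\le\overline W_i(p_i)\le V^+_\delta(p).$$
Letting $\delta\to0$ and using Theorem VI.3 gives the first two claims. The last follows by dominated convergence, because $V^*=V_*$ almost everywhere. ∎

The difference $\overline W_i(p)-\underline W_i(p)$ bounds the suboptimality at $p$ of a refined optimal abstract controller. It therefore provides a stopping criterion, and for almost every $p$ any positive tolerance is eventually met.

**Corollary VI.6.** In addition, let $J$ take only the values $0$ and $1$, and let $X_0=\{V=0\}$ be the set of states from which the problem is solvable. With interior and boundary taken relative to $X$, the following holds.

1. The boundary of $X_0$ has measure zero.
2. On each compact subset of $\operatorname{int}X_0$, every abstraction of sufficiently small conservatism has $\overline W=0$, and so yields a controller solving the problem there.
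3. On each compact subset of $X\setminus\operatorname{cl}X_0$, every such abstraction has $\underline W=1$, and so proves that no solution exists.

*Proof.* The boundary of $X_0$ is the set $\{V_*\ne V^*\}$. If one of the other claims failed, there would be abstractions of vanishing conservatism and a convergent sequence of points contradicting Theorem VI.5. ∎

Suppose that the abstractions and their bounds can be computed. Then refining until $\overline W(p)=0$ or $\underline W(p)=1$ never gives a wrong answer, and it terminates for every $p$ outside a closed null set.

We also obtain a statement that does not mention abstractions.

**Corollary VI.7.** For $r\in\mathbb N\cup\{\infty\}$, a residual set of $f\in\mathcal P^r$ has the following property. Let $p\in X$ and $p'\in\operatorname{int}X$. Suppose that for each $\delta>0$ some $\delta$-solution from $p$ comes within distance $\delta$ of $p'$. Then exact solutions of (1) lead from every neighborhood of $p$ to every neighborhood of $p'$.

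*Proof.* Apply Theorem VI.3 to Example III.2 with $S=X$, letting $D$ range over the rational open balls with closure in $\operatorname{int}X$. If $p'\in D$, then $V^-(p)=0$, and therefore $V_*(p)=0$. ∎

## VII. Illustrative Examples

Let $X=[-3,3]$, and let $\varsigma\colon\mathbb R\to(-3,3)$ be a diffeomorphism equal to the identity on $[-2,2]$. The task is to stay in $S=(-1,1)$ forever.

### A. Genericity cannot be dropped

Let $U=[-1,1]$ and $f(x,u)=\varsigma(x+u^2)$. The input $u=0$ solves the problem on all of $S$.

Nevertheless $\overline W=1$ for every abstraction. Indeed, let $\Omega\subseteq S$ be a cell and put $x=\max\Omega$. Then $f(x,\hat u)\ge x$. Since the cover is finite and closed, some cell contains both $f(x,\hat u)$ and a larger point. The adversary can thus increase the maximum of the current cell at each step, until that cell is no longer contained in $S$.

The perturbation of Section V is here a push to the left. For $f(x,u)=\varsigma(x+u^2-a)$ with $0<a<1/2$, the feedback $u^2=a-ax/2$ gives $x(t+1)=(1-a/2)x(t)$ on $S$. Hence $V^+=0$ on $S$, and sufficiently precise abstractions solve the problem on any compact subset of $S$.

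### B. The input cannot be dropped

For the system $x(t+1)=\varsigma(2x(t))$ without input, $V$ vanishes at the repelling fixed point, whereas $V^+=1$ everywhere. The same holds for all $C^1$-close maps. The identity $V^-=(V^+)_*$ of Theorem VI.3 therefore fails on an open set of systems if $m=0$.

## VIII. Summary and Conclusions

For generic locally invertible plants and costs satisfying (A1) and (A2), finite abstractions determine the infinite-horizon value function from both sides. The upper bounds converge in the sense introduced for leavable problems in [1], the lower bounds converge in the dual sense, and the gap vanishes almost everywhere. This holds in every dimension and every smoothness class, including $C^\infty$, with as little as one scalar input.

The proof gives no test for membership in the residual set and no convergence rate. It uses (A1) to switch between pseudo-orbits that meet in the state space. For objectives with memory, two such pseudo-orbits may be in different automaton states, so that the switch is unavailable. We leave that case open, as well as the case of plants with disturbances that act in only some directions.

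## References

[1] G. Reissig and M. Rungger, "Symbolic optimal control," *IEEE Trans. Automat. Control*, vol. 64, 2019. arXiv:1709.07333.

[2] P. Tabuada, *Verification and Control of Hybrid Systems*. Springer, 2009.

[3] G. Reissig, A. Weber, and M. Rungger, "Feedback refinement relations for the synthesis of symbolic controllers," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[4] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, vol. 44, 2008.

[5] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," *Proc. HSCC*, 2017. See also arXiv:1803.01387.

[6] A. Saoud, A. Makdesi, M. Maghenem, A. Girard, and M. Arcak, "Complete abstractions of monotone control systems: From model-based to data-driven systems," arXiv:2608.06689, 2026.

[7] L. Grüne and O. Junge, "Global optimal control of perturbed systems," *J. Optim. Theory Appl.*, vol. 136, 2008.

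[8] I. Tabbara, E. Badr, and H. Sibai, "A quantitative approach to reach-avoid reachability analysis for discrete-time nonlinear control systems," arXiv:2511.15238, 2025.

[9] I. Gracia and M. Lahijanian, "On the optimality of uncertain MDP abstractions," arXiv:2604.13377, 2026.

[10] E. Asarin and A. Bouajjani, "Perturbed Turing machines and hybrid systems," *Proc. LICS*, 2001.

[11] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[12] F. Colonius and W. Du, "Hyperbolic control sets and chain control sets," *J. Dynam. Control Systems*, vol. 7, 2001.

[13] C. Kawan, "Uniformly hyperbolic control theory," arXiv:1511.08138, 2015.

[14] C. Bonatti and S. Crovisier, "Récurrence et généricité," *Invent. Math.*, vol. 158, 2004.

[15] B. Bonnard and I. Kupka, "Generic properties of singular trajectories," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 14, 1997.

[16] Y. Chitour, F. Jean, and E. Trélat, "Singular trajectories of control-affine systems," *SIAM J. Control Optim.*, vol. 47, 2008.

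[17] A. Agrachev and Yu. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[18] S. Gan and Y. Shi, "$C^r$-closing lemma for partially hyperbolic diffeomorphisms with 1D-center bundle," *Adv. Math.*, vol. 407, 2022.

[19] P. Ohlmann, "Characterizing positionality in games of infinite duration over infinite graphs," *TheoretiCS*, vol. 2, 2023.

[20] W. Zielonka, "Infinite games on finitely coloured graphs with applications to automata on infinite trees," *Theoret. Comput. Sci.*, vol. 200, 1998.

[21] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *Internat. J. Game Theory*, vol. 8, 1979.

[22] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*. Springer, 1973.
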